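# A SHARP INTEGRAL TEST FOR STRONG CONVERGENCE OF THE INERTIAL TSENG ALGORITHM WITH GRADIENT AND SUPERPOSITION OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng-type algorithms for monotone variational inequalities converge weakly, and a hybrid projection step is often added to force strong convergence. We ask when this step can be omitted if the operator is the Lipschitz gradient of a convex function. Suppose that the constrained objective $F$, centered at a solution, satisfies $F(-\varepsilon v)\le R(\delta)F(v)+\delta$ on bounded sets, where $R\ge e$ is nonincreasing. We prove that the gradient flow and the inertial Tseng algorithm converge strongly if $\int_0^1 d\delta/(\delta\log^2R(\delta))=\infty$. For every $R$ with a finite integral, we construct a counterexample. We then study the operators $Ax=\varphi\circ x$ on $L^2([0,1])$, with $\varphi$ nondecreasing and Lipschitz continuous. If $\varphi'$ is unimodal, the same test, applied to an explicit modulus of $\varphi$, is necessary and sufficient for strong convergence on all closed affine subspaces on which a solution exists. For nonconstant $\varphi$, we also characterize the corresponding property for all closed convex sets.

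**Keywords.** Variational inequality; Tseng's extragradient method; Inertial method; Strong convergence; Even convex function; Superposition operator.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are its inner product and norm, and $C\subset H$ is nonempty, closed and convex. Given a monotone and $L$-Lipschitz continuous operator $A:H\to H$, the variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

We write $VI(C,A)$ for its solution set.

In 2000, Tseng [1] introduced the iteration

$$y_n=P_C(x_n-\tau Ax_n),\qquad x_{n+1}=y_n-\tau(Ay_n-Ax_n),\tag{1.2}$$

where $0<\tau<1/L$. Thong and Hieu [2] studied it with an Armijo rule. In 2020, Tian and Xu [3] added inertia and a Mann step involving a quasi-nonexpansive mapping $U$, and proved weak convergence. To obtain strong convergence, they gave a second algorithm, which also projects the initial point onto an intersection of two half-spaces at each step. Their infinite-dimensional test problems use multiples of the superposition operator $(Ax)(t)=\max\{0,x(t)\}$ on $L^2$. This raises the question of which operators of this kind actually need the additional step.

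In the absence of compactness and strong monotonicity, a classical source of strong convergence is symmetry. In 1975, Bruck [4] considered the flow

$$-u'(t)\in\partial F(u(t))\tag{1.3}$$

of a convex function with a minimizer. He proved that it converges weakly, and that it converges strongly if $F$ is even. Brézis and Lions [5] obtained a counterpart for the proximal point method. Okochi [6] relaxed evenness to an inequality of the form

$$F(-\varepsilon v)\le F(v),\tag{1.4}$$

where $\varepsilon>0$ may depend on $\|v\|$; see also [7, 8].

In the opposite direction, Baillon [9] showed in 1978 that (1.3) need not converge strongly. Güler [10] did the same for the proximal point method, and Hundal [11] for alternating projections. Simpler examples were recently found by Bauschke and Tung [12]. These results leave open how much symmetry is required.

In this paper, we find the exact threshold in the following scale. We allow the asymmetry to become unbounded near the minimum, by assuming only

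$$F(-\varepsilon v)\le R(\delta)F(v)+\delta,\qquad 0<\delta\le1,\tag{1.5}$$

on bounded sets, with $R\ge e$ nonincreasing. Theorems 3.5 and 3.8 show that (1.5) guarantees strong convergence **if and only if**

$$I(R):=\int_0^1\frac{d\delta}{\delta\log^2R(\delta)}=\infty.\tag{1.6}$$

This holds for the flow (1.3). For gradient operators, it also holds for the first algorithm of [3] with $U$ the identity. Bounded $R$ corresponds essentially to (1.4). For $R(\delta)=\exp(1+\log^q(1/\delta))$, condition (1.6) holds exactly when $q\le1/2$.

For superposition operators $Ax=\varphi\circ x$, the test decides the behavior of each individual operator in a large class. If $\varphi'$ is unimodal, strong convergence holds for all solvable problems with linear equality constraints exactly when an explicit modulus $M_\varphi$ satisfies (1.6) (Theorem 3.9). Infinitely many constraints are allowed here. For example, $\operatorname{arsinh}$ passes the test, whereas $\arctan$, $\tanh$ and $\max\{0,\cdot\}$ fail it. Theorem 3.10 answers the same question for arbitrary closed convex sets and every nonconstant $\varphi$.

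Section 2 collects definitions and known facts. Section 3 contains the theorems and their proofs. Section 4 evaluates the test on examples, and Section 5 concludes.

## 2. Preliminaries

We use the following notation.

- $\to$ and $\rightharpoonup$ stand for strong and weak convergence.
- $[s]_\pm=\max\{\pm s,0\}$, and $\mathbf 1_S$ is the characteristic function of a set $S$.
- $P_C$ is the metric projection onto $C$, and $N_C$ is the normal cone operator.

We always assume that $A=\nabla f$ is $L$-Lipschitz continuous, that $f:H\to\mathbb R$ is convex, and that $VI(C,A)\ne\emptyset$. For a fixed $x^*\in VI(C,A)$, the *centered objective* is

$$F(v)=\begin{cases}f(x^*+v)-f(x^*),&x^*+v\in C,\\+\infty,&\text{otherwise.}\end{cases}\tag{2.1}$$

More generally, an *energy* is a convex lower semicontinuous function $F:H\to[0,\infty]$ with $F(0)=0$.

**Definition 2.1.** A *modulus* is a nonincreasing function $R:(0,1]\to[e,\infty]$. In (1.6), we put $1/\infty=0$. An energy $F$ is *$R$-even* if, for every $\rho>0$, there is $\varepsilon>0$ such that (1.5) holds whenever $\|v\|\le\rho$ and $R(\delta)<\infty$.

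**Lemma 2.2.** [4, 13] *Let $F$ be an energy and $u_0\in\operatorname{dom}F$. There is a unique locally absolutely continuous $u:[0,\infty)\to\operatorname{dom}F$ with $u(0)=u_0$ that satisfies (1.3) almost everywhere. The function $F\circ u$ is locally absolutely continuous with derivative $-\|u'\|^2$, and $u(t)$ converges weakly to a minimizer $\bar u$ of $F$.*

We call $u$ a *trajectory* of $F$. The subgradient inequality reads

$$\langle u',u-p\rangle\le F(p)-F(u),\quad\forall p\in H.\tag{2.2}$$

Taking $p=0$ shows that $\|u\|$ is nonincreasing and that $F\circ u$ is integrable. Since $F\circ u$ is nonincreasing, it follows that

$$tF(u(t))\to0,\qquad\int_0^\infty\|u'\|^2dt=F(u_0),\qquad\int_0^\infty t\|u'\|^2dt=\int_0^\infty F(u)\,dt<\infty.\tag{2.3}$$

Put $\Delta(u)=\lim_{t\to\infty}\|u(t)\|^2-\|\bar u\|^2$. Then

$$\lim_{t\to\infty}\|u(t)-y\|^2=\Delta(u)+\|\bar u-y\|^2,\quad\forall y\in H.\tag{2.4}$$

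Thus $u$ converges strongly exactly when $\Delta(u)=0$.

**Definition 2.3.** Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing and Lipschitz continuous. For $\delta\in(0,1]$, let $M_\varphi(\delta)$ be the least $M\ge e$ such that

$$s\big(\varphi(a)-\varphi(a-s)\big)\le M\,s\big(\varphi(a+s)-\varphi(a)\big)+\delta(1+a^2+s^2),\quad\forall a,s\in\mathbb R.\tag{2.5}$$

If there is no such $M$, put $M_\varphi(\delta)=\infty$. We say that $\varphi'$ is *unimodal* if, for some $s_0\in[-\infty,\infty]$, the function $\varphi$ is convex to the left of $s_0$ and concave to the right of $s_0$.

The function $M_\varphi$ is a modulus. With $\delta=0$, (2.5) is the quasisymmetry condition of Beurling and Ahlfors [14]. Convex functions, concave functions and the usual sigmoids have unimodal derivatives.

## 3. Main results

We study Algorithm 3.1 of [3] with $U$ the identity.

**Algorithm 3.1.** Fix $\gamma>0$, $l,\mu\in(0,1)$, a nondecreasing sequence $\{\alpha_n\}\subset[0,\frac14]$, and $\{\beta_n\}\subset[\beta,\frac12]$ with $\beta>0$. Starting from $x_0,x_1\in H$, compute

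$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\y_n=P_C(w_n-\tau_nAw_n),\\z_n=y_n-\tau_n(Ay_n-Aw_n),\\x_{n+1}=(1-\beta_n)w_n+\beta_nz_n.\end{cases}$$

Here $\tau_n$ is the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$.

It is known that $\min\{\gamma,\mu l/L\}\le\tau_n\le\gamma$ [2], and that $\{x_n\}$ converges weakly to a point of $VI(C,A)$ [3, Theorem 3.5].

We first reduce the algorithm to the flow. Comparisons of proximal sequences with flows are classical [8, 10]. We also use the interpretation of Tseng's step as an inexact proximal step [15], and weights familiar from the analysis of inertial methods [16]. In the next two statements, we translate the problem so that $x^*=0$. Then $\partial F=A+N_C$.

**Lemma 3.2.** *There is $K=K(\gamma,\mu,\beta)$ with the following property. For every run of Algorithm 3.1 and every trajectory $u$ of $F$, there are times $t_n\uparrow\infty$ such that*

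$$\sup_{n\ge1}\|x_n-u(t_n)\|^2+\sum_{n\ge1}\|x_{n+1}-w_n\|^2\le K\big(\|x_1-u(0)\|^2+\|x_1-x_0\|^2+F(u(0))\big).\tag{3.1}$$

*Proof.* Put $d_n=x_n-x_{n-1}$, $v_n=(w_n-z_n)/\tau_n$ and $r_n=w_n-x_{n+1}=\beta_n\tau_nv_n$. The definition of $y_n$ gives $v_n\in\partial F(y_n)$. Since $\|z_n-y_n\|\le\mu\|w_n-y_n\|$, we have

$$2\langle w_n-z_n,w_n-y_n\rangle\ge\|w_n-z_n\|^2+(1-\mu^2)\|w_n-y_n\|^2.\tag{3.2}$$

Using $\beta\le\beta_n\le\frac12$ and the triangle inequality, we obtain

$$\langle r_n,w_n-y_n\rangle\ge\|r_n\|^2,\qquad\|w_n-y_n\|\le\frac{\|r_n\|}{\beta(1-\mu)}.\tag{3.3}$$

From $d_{n+1}=\alpha_nd_n-r_n$, we get $\|d_{n+1}\|^2\le\frac14\|d_n\|^2+\frac43\|r_n\|^2$. Hence, with $G_N=\sum_{n=1}^N\|r_n\|^2$,

$$\sum_{n=1}^N\|d_{n+1}\|^2\le\tfrac{16}9G_N+\tfrac13\|d_1\|^2.\tag{3.4}$$

Let $c_n=\sum_{k\ge n}\alpha_n\cdots\alpha_k$. Then $c_n\le\frac13$ and $c_n=\alpha_n(1+c_{n+1})$. Put $\bar x_n=x_n+c_nd_n$ and $\lambda_n=(1+c_{n+1})\beta_n\tau_n$. Direct substitution gives

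$$\bar x_{n+1}=\bar x_n-\lambda_nv_n,\qquad\bar x_n-w_n=c_{n+1}\alpha_nd_n.$$

Define $Q_n=2\lambda_n\langle v_n,\bar x_n-y_n\rangle-\lambda_n^2\|v_n\|^2$. By (3.3) and $2\langle r_n,\alpha_nd_n\rangle\ge\|r_n\|^2-\|d_{n+1}\|^2$,

$$Q_n\ge(1+c_{n+1})\big(\|r_n\|^2-c_{n+1}\|d_{n+1}\|^2\big)\ge\|r_n\|^2-\tfrac49\|d_{n+1}\|^2.$$

Together with (3.4), this yields

$$\sum_{n=1}^NQ_n\ge\tfrac15G_N-\|d_1\|^2.\tag{3.5}$$

Set $t_1=0$ and $t_{n+1}=t_n+\lambda_n$. Then $t_n\to\infty$, because $\tau_n$ is bounded away from zero. Let $\bar x(t)$ interpolate the values $\bar x(t_n)=\bar x_n$ linearly. On $(t_n,t_{n+1})$, monotonicity gives $\langle v_n+u',y_n-u\rangle\ge0$, so

$$\frac d{dt}\|\bar x-u\|^2\le-2\langle v_n,\bar x-y_n\rangle+2\|u'\|\,\|\bar x-y_n\|.$$

The first term on the right integrates to $-Q_n$. By (3.3), the integral of $\|\bar x-y_n\|^2$ over this interval is at most a constant times $\|d_n\|^2+\|r_n\|^2$. Summing, and using (2.3), (3.4), (3.5) and the Cauchy–Schwarz inequality, we find

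$$\|\bar x_{N+1}-u(t_{N+1})\|^2+\tfrac15G_N\le\|\bar x_1-u(0)\|^2+\|d_1\|^2+K_1\sqrt{F(u(0))\,(G_N+\|d_1\|^2)},$$

where $K_1=K_1(\gamma,\mu,\beta)$. The last term is at most $\frac1{10}(G_N+\|d_1\|^2)+\frac52K_1^2F(u(0))$. Finally, $\|x_n-\bar x_n\|\le\frac13\|d_n\|$ is controlled by (3.4). This proves (3.1). □

**Proposition 3.3.** *Exactly one of the following alternatives holds.*

(i) *All trajectories of $F$ converge strongly, and so do all runs of Algorithm 3.1, for all admissible parameters.*

(ii) *Some trajectory of $F$ does not converge strongly. For every admissible choice of parameters, there is a nonempty open set of pairs $(x_0,x_1)$ from which Algorithm 3.1 converges weakly but not strongly.*

*Proof.* Suppose that all trajectories converge strongly. Lemma 3.2 with $u\equiv0$ shows that $\{x_n\}$ is bounded and $\sum\|r_n\|^2<\infty$. By (3.3) and (3.4), the vectors $d_n$, $x_n-y_n$ and $v_n$ tend to zero. Hence $F(y_n)\le\langle v_n,y_n\rangle\to0$.

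Apply Lemma 3.2 to the run restarted at $(x_{m-1},x_m)$ and the trajectory issued from $y_m$. The sequence $\{x_n\}_{n\ge m}$ stays within a distance $\epsilon_m$ of a strongly convergent sequence, and $\epsilon_m\to0$. Thus $\{x_n\}$ is a Cauchy sequence.

Now suppose that $\Delta(u)>0$ for some trajectory. After a shift of time, $KF(u(0))<\Delta(u)$. For $x_0,x_1$ close to $u(0)$, (3.1) gives $\sup_n\|x_n-u(t_n)\|^2<\Delta(u)$. By (2.4), $\{x_n\}$ has no strong limit. □

We say that $(A,C)$ is of *strong type* in case (i), and of *weak type* in case (ii).

**Remark 3.4.** The same dichotomy holds for Tseng's method (1.2), and for the proximal point method with steps in a compact subinterval of $(0,\infty)$. In both cases $\alpha_n=0$ and $\beta_n=1$, and in the second case $z_n=y_n$. Inequality (3.2) gives $Q_n\ge\frac{1-\mu}{1+\mu}\|r_n\|^2$, which replaces (3.5).

### 3.1. Strong convergence

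As in Bruck's argument [4], we test the flow against a reflection of one of its later points. Under (1.5), this no longer gives a Cauchy estimate. It shows instead that a trajectory without a strong limit must move a fixed distance within each of a sequence of time windows. The last integral in (2.3) limits how often this can happen.

**Theorem 3.5.** *Let $R$ be a modulus with $I(R)=\infty$, and let $F$ be an $R$-even energy. Then every trajectory of $F$ converges strongly. In particular, $(A,C)$ is of strong type if its centered objective is $R$-even.*

*Proof.* Since $R$ is nonincreasing and $I(R)=\infty$, it is finite everywhere. Suppose that a trajectory has $\Delta=\Delta(u)>0$. Choose $\varepsilon$ for $\rho=\|u(0)\|$, and put

$$T(t)=tR(t^{-2})\ge et,\qquad t\ge1.$$

**Step 1.** We show that $\liminf_{t\to\infty}\|u(t)-u(T(t))\|^2\ge2\Delta$.

Write $T=T(t)$, and let $\ell(s)=\frac12\big(\|u(s)\|^2-\lim_{r\to\infty}\|u(r)\|^2\big)$. Take $p=-\varepsilon u(T)$ in (2.2) and integrate over $[s,t]$. By (1.5) with $\delta=t^{-2}$,

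$$\varepsilon\langle u(t)-u(s),u(T)\rangle\le\ell(s)+tF(-\varepsilon u(T))\le\ell(s)+TF(u(T))+\frac1t.$$

Letting $t\to\infty$ and using (2.3), we obtain

$$\limsup_{t\to\infty}\langle u(t),u(T(t))\rangle\le\langle u(s),\bar u\rangle+\ell(s)/\varepsilon.$$

The right side tends to $\|\bar u\|^2$ as $s\to\infty$. Since $\|u(t)\|^2\to\|\bar u\|^2+\Delta$, the claim follows.

**Step 2.** We show that $I(R)<\infty$.

Take $t_1$ large and put $t_{j+1}=T(t_j)$, so that $t_j\to\infty$. Step 1 and the Cauchy–Schwarz inequality give

$$\Delta\le\|u(t_{j+1})-u(t_j)\|^2\le\log R(t_j^{-2})\int_{t_j}^{t_{j+1}}t\|u'\|^2dt.$$

Since $t\mapsto R(t^{-2})$ is nondecreasing,

$$\int_{t_j}^{t_{j+1}}\frac{dt}{t\log^2R(t^{-2})}\le\frac1{\log R(t_j^{-2})}\le\frac1\Delta\int_{t_j}^{t_{j+1}}t\|u'\|^2dt.$$

The sum over $j$ is finite by (2.3). The substitution $\delta=t^{-2}$ gives $I(R)<\infty$, a contradiction. □

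### 3.2. Weak convergence without strong convergence

Let $R$ be a modulus with $I(R)<\infty$. We use a path that turns through successive coordinate planes, as in [9, 11]. The summability condition on its angles has a counterpart in [12, (4c)]. Here the speed of turning must be matched to $R$.

Put $\Lambda(k)=\lfloor\frac14\log R(2^{-k/2})\rfloor$, with the value $\infty$ allowed. This sequence is nondecreasing. Since $I(R)<\infty$, we can choose $k_0\ge12$ with $\Lambda(k_0)\ge2$, and $\sum_{k\ge k_0}\Lambda(k)^{-2}<\infty$. Define

$$N_1=2,\qquad k_j=k_{j-1}+N_j,\qquad N_{j+1}=\min\{2N_j,\Lambda(k_j)\}.$$

The integers $k_{j-1}<k\le k_j$ form *block $j$*. For these $k$, put

$$n_k=N_j,\qquad\theta_k=\frac\pi{2n_k},\qquad\vartheta_k=(k-k_{j-1})\theta_k.$$

Given an orthonormal sequence $\{e_j\}$ and $\rho\in(0,1]$, let $p_{k_0}=\rho e_1$. For $k$ in block $j$, let

$$p_k=\rho\Big(\prod_{i=k_0+1}^k\cos\theta_i\Big)(\cos\vartheta_k\,e_j+\sin\vartheta_k\,e_{j+1}),\qquad b_k=-\sin\vartheta_k\,e_j+\cos\vartheta_k\,e_{j+1}.$$

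**Lemma 3.6.** *These sequences have the following properties.*

(i) *$\{n_k\}$ is nondecreasing, $2\le n_k\le2k$, $32^{n_k}<R(2^{-k/2})$, and $\sum n_k^{-2}<\infty$.*

(ii) *$p_k\rightharpoonup0$, $\lim\|p_k\|>0$, and $p_k-p_{k-1}=\sigma_kb_k$ with $0<\sigma_k\le\theta_k<1$.*

(iii) *$\langle b_i,p_k\rangle\ge0$ for $k\ge i$, and $\langle b_i,p_k\rangle=0$ for $k\ge i+3n_i$.*

(iv) *$\sum_k2^kE_k<\infty$, where*

$$E_k=\sum_{i>k_0}2^{-i}\Big([\langle b_i,p_k\rangle]_-^2+16^{-n_i}[\langle b_i,p_k\rangle]_+\Big).$$

*Proof.* (i) We have $N_j\le\Lambda(k_{j-1})$ and $N_j\le N_{j+1}\le2N_j\le2k_j$. Since $32<e^4$, this gives all claims except the last. The numbers $N_{j+1}$ that equal $2N_j$ grow at least geometrically, so their reciprocals are summable. For every other $j$, we have $N_{j+1}=\Lambda(k_j)$ and

$$\frac1{N_{j+1}}\le\frac{2N_j}{N_{j+1}^2}\le2\sum_{k_{j-1}<k\le k_j}\Lambda(k)^{-2}.$$

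Hence $\sum_kn_k^{-2}=\sum_jN_j^{-1}<\infty$.

(ii) Weak convergence follows from orthonormality. The product of cosines has a positive limit because $\sum\theta_k^2<\infty$. The last identity holds with $\sigma_k=\|p_{k-1}\|\sin\theta_k$.

(iii) Let $i$ lie in block $j$, and let $k\ge i$. The number $\langle b_i,p_k\rangle/\|p_k\|$ equals $\sin(\vartheta_k-\vartheta_i)$ in block $j$ and $\cos\vartheta_i\cos\vartheta_k$ in block $j+1$. It vanishes for $k\ge k_{j+1}$, and $k_{j+1}<i+3n_i$.

(iv) Since $\langle b_i,p_i\rangle=0$, we have $|\langle b_i,p_k\rangle|\le\|p_i-p_k\|\le(i-k)\theta_{k+1}$ for $i>k$. By (iii),

$$\sum_k2^kE_k\le\sum_k\theta_{k+1}^2\sum_{m\ge1}m^22^{-m}+\sum_i16^{-n_i}\sum_{k<i+3n_i}2^{k-i}\le6\sum_k\theta_{k+1}^2+\sum_i2^{-n_i}.$$

Both series converge by (i). □

The next lemma lets us avoid computing a trajectory. Its proof uses the inequality behind the Brézis–Ekeland principle [17].

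**Lemma 3.7.** *Let $F$ be an energy, and let $p_k\rightharpoonup0$ with $\lim\|p_k\|>0$. Suppose that $q_k\in H$ and $\eta_k\ge0$ satisfy*

$$\sum_k\big(2^kF(q_k)+\|q_k-p_k\|+\eta_k\big)<\infty\tag{3.6}$$

*and, for all large $k$,*

$$\langle p_{k-1}-p_k,v\rangle\le2^kF(v)+\eta_k,\quad\forall v\in\operatorname{dom}F.\tag{3.7}$$

*Then some trajectory of $F$ does not converge strongly.*

*Proof.* Put $B=\sup_k\|q_k\|$ and

$$\epsilon_k=2^k\big(F(q_{k-1})+F(q_k)\big)+\eta_k+B\big(\|q_{k-1}-p_{k-1}\|+\|q_k-p_k\|\big).$$

Choose $m$ such that (3.7) holds for $k>m$ and $\sum_{k>m}\epsilon_k<\frac12\|q_m\|^2$. Let $u$ be the trajectory issued from $q_m$, so that $\|u\|\le B$.

Put $t_m=0$ and $t_k=t_{k-1}+2^k$. Let $q(t)$ interpolate the values $q(t_k)=q_k$ linearly, and let $W=\frac12\|u\|^2-\langle u,q\rangle$. On $(t_{k-1},t_k)$, (2.2), convexity and (3.7) give

$$W'\le F(q)-F(u)+2^{-k}\langle q_{k-1}-q_k,u\rangle\le2^{-k}\epsilon_k.$$

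Since $W(0)=-\frac12\|q_m\|^2$, we get $\sup_kW(t_k)<0$. If $u(t)\to y$, then $q_k\rightharpoonup0$ would give $W(t_k)\to\frac12\|y\|^2\ge0$, which is impossible. □

**Theorem 3.8.** *Let $R$ be a modulus with $I(R)<\infty$. There is an energy $f:\ell^2\to[0,\infty)$ with a $1$-Lipschitz gradient and with $0$ as its only minimizer, such that*

$$f(-x)\le R(\delta)f(x)+\delta\|x\|^2\quad\text{for all }x\text{ and all }\delta\text{ with }R(\delta)<\infty,\tag{3.8}$$

*and $(\nabla f,\ell^2)$ is of weak type. In particular, $R$-evenness does not imply strong convergence.*

*Proof.* Use the standard basis and $\rho=1$, and define

$$f(x)=\frac12\sum_{k>k_0}2^{-k}\Big([\langle b_k,x\rangle]_-^2+16^{-n_k}[\langle b_k,x\rangle]_+^2\Big).$$

This function is convex, and its gradient has Lipschitz constant at most $\sum_{k>k_0}2^{-k}\le1$. The vectors $b_k$ of block $j$ span the plane of $e_j$ and $e_{j+1}$, so $f$ vanishes only at $0$.

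Given $\delta$, let $m$ be the least integer with $2^{-m}\le\delta$. The terms with $k>m$ contribute at most $\delta\|x\|^2$ to $f(-x)$. If $m>k_0$, the other terms contribute at most $16^{n_m}f(x)$. In that case $\delta<2^{1-m}\le2^{-m/2}$, so $16^{n_m}\le R(\delta)$. This proves (3.8). By homogeneity, $f$ is $R$-even.

Finally, $f(p_k)\le E_k$ and

$$\langle p_{k-1}-p_k,v\rangle\le\sigma_k[\langle b_k,v\rangle]_-\le2^kf(v)+\tfrac12\sigma_k^2.$$

Lemma 3.7 applies with $q_k=p_k$ and $\eta_k=\sigma_k^2/2$. □

### 3.3. Superposition operators

Let $H=L^2([0,1])$ and $Ax=\varphi\circ x$, where $\varphi$ is nondecreasing and $L$-Lipschitz continuous. Then $A$ is the gradient of $f(x)=\int_0^1\int_0^{x(t)}\varphi(r)\,dr\,dt$. Put

$$D(a,s)=\int_0^s\big(\varphi(a+r)-\varphi(a)\big)dr.$$

This function is convex in $s$ and satisfies

$$0\le D(a,s)\le s\big(\varphi(a+s)-\varphi(a)\big)\le D(a,2s),\qquad D(a,s)\le\tfrac L2s^2.\tag{3.9}$$

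For $v\in C-x^*$, the centered objective is

$$F(v)=\langle Ax^*,v\rangle+\int_0^1D(x^*(t),v(t))\,dt.\tag{3.10}$$

**Theorem 3.9.** *Consider the following statements.*

(a) $I(M_\varphi)=\infty$.

(b) *$(A,C)$ is of strong type for every closed affine subspace $C$ with $VI(C,A)\ne\emptyset$.*

*Then* (a) *implies* (b). *If $\varphi'$ is unimodal, then* (a) *and* (b) *are equivalent.*

**Theorem 3.10.** *Let $\varphi$ be nonconstant. Then $(A,C)$ is of strong type for every closed convex set $C$ with $VI(C,A)\ne\emptyset$ if and only if*

$$\varphi\text{ is strictly increasing and }\liminf_{|s|\to\infty}\varphi(s)/s>0.\tag{3.11}$$

*Proof of Theorems 3.9 and 3.10.* Steps 1 and 2 prove sufficiency. Steps 3–6 prove necessity, by one construction for both theorems.

**Step 1.** We show that (a) implies (b).

If $C$ is affine, then $C-x^*$ is a subspace on which $\langle Ax^*,\cdot\rangle$ vanishes. By (2.5) and (3.9),

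$$D(a,-s)\le M_\varphi(\delta)D(a,2s)+\delta(1+a^2+s^2).$$

Take $a=x^*(t)$ and $s=v(t)/2$, and integrate. For $\|v\|\le\rho$, this gives $F(-v/2)\le M_\varphi(\delta)F(v)+B\delta$, where $B=1+\|x^*\|^2+\rho^2$. By convexity, (1.5) holds with $R=M_\varphi$ and $\varepsilon=1/(2B)$. Theorem 3.5 applies.

**Step 2.** We show that (3.11) implies strong type for every $C$.

By (2.3), it suffices to show that $F(v_n)\to0$ implies $v_n\to0$. Both terms in (3.10) are nonnegative, so $D(x^*,v_n)\to0$ in $L^1$. Each convex function $D(a,\cdot)$ vanishes only at $0$. Passing to almost everywhere convergent subsequences shows that $v_n\to0$ in measure.

By (3.11), a primitive of $\varphi$ is bounded below by a positive multiple of $s^2$ minus a constant. Together with the Lipschitz bound, this gives $s^2\le B(D(a,s)+1+a^2)$ for some constant $B$. Hence $\{v_n^2\}$ is uniformly integrable, and $v_n\to0$ in $L^2$.

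**Step 3.** We select the scalar data for the counterexamples.

There are two cases.

- In the *affine case*, $\varphi'$ is unimodal and $I(M_\varphi)<\infty$. We take $R=M_\varphi$.
- In the *convex case*, $\varphi$ is nonconstant and (3.11) fails. We take $R\equiv\infty$.

Let $k_j$ and $n_k$ be the integers associated with $R$ in Section 3.2.

In the affine case, $M_\varphi$ is unbounded. Hence $\varphi$ is nonconstant and $\varphi'$ has essential infimum $0$. By unimodality, $\varphi(s)/s\to0$ at $+\infty$ or at $-\infty$. So in both cases $\varphi$ is nonconstant and (3.11) fails.

The set where $\varphi'>0$ has positive measure and contains at most one zero of $\varphi$. Choose $c$ with $\varphi'(c)>0$ and $\varphi(c)\ne0$. There is $\nu>0$ such that $D(c,\omega)\ge\nu\omega^2$ for $|\omega|\le1$. It follows that

$$\sigma\omega\le D(c,\omega)+\sigma^2/\nu,\qquad\forall\omega\in\mathbb R,\ 0<\sigma\le\nu.\tag{3.12}$$

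Indeed, this is clear for $\omega\le\sigma/\nu$. For larger $\omega$, convexity gives $D(c,\omega)/\omega\ge\sigma$.

In the affine case, we also need points at which $\varphi$ is very asymmetric. Since $M_\varphi(2^{-k/2})>32^{n_k}$, there are $a_k$ and $s_k\ne0$ with

$$h_k:=s_k\big(\varphi(a_k)-\varphi(a_k-s_k)\big)>32^{n_k}s_k\big(\varphi(a_k+s_k)-\varphi(a_k)\big)+2^{-k/2}(1+a_k^2+s_k^2).\tag{3.13}$$

For $d>0$, the function $x\mapsto\varphi(x+d)-\varphi(x)$ is quasiconcave. Indeed, its derivative is nonnegative for $x<s_0-d$, nonincreasing on $(s_0-d,s_0)$, and nonpositive for $x>s_0$. If $s_0$ is infinite, the function is monotone.

Therefore the numbers $J_i=s_k\big(\varphi(a_k+is_k)-\varphi(a_k+(i-1)s_k)\big)$ satisfy $J_1\ge\min\{J_0,J_i\}$ for $i\ge1$. Since $J_0=h_k>J_1$, we get $J_i\le J_1$. Summing over $1\le i\le n_k$ gives

$$s_k\big(\varphi(a_k+n_ks_k)-\varphi(a_k)\big)\le n_k32^{-n_k}h_k\le16^{-n_k}h_k.\tag{3.14}$$

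Put $m_k=2^{-k}/(n_kh_k)$. By (3.13),

$$m_k(1+a_k^2+s_k^2)\le2^{-k/2}/n_k.\tag{3.15}$$

**Step 4.** We define $x^*$ and $C$.

Let $G=[0,\frac14)$ and $G'=[\frac14,\frac12)$. We first choose $a_*\in\mathbb R$, $\rho\in(0,1]$ and orthonormal functions $e_j$ supported in $G$, such that the points $p_k$ of Section 3.2 satisfy

$$\int_GD(a_*,p_k)\,dt+\Big|\varphi(a_*)\int_Gp_k\,dt\Big|\le2\cdot4^{-k}.\tag{3.16}$$

If $\varphi$ is not strictly increasing, choose $a_*$ and $\rho$ so that $\varphi$ is constant on $[a_*-4\rho,a_*+4\rho]$. Let $e_j$ be the mean-zero Rademacher functions on $G$, with values $\pm2$. Then the left side of (3.16) vanishes.

Otherwise, $\liminf_{|s|\to\infty}\varphi(s)/s=0$. Take $a_*=0$ and $\rho=1$. Choose numbers $r_j$ with $|r_j|\ge2^{j+1}$ and

$$\frac{\varphi(r_j)-\varphi(0)}{r_j}+\frac{|\varphi(0)|}{|r_j|}\le4^{-k_j}.$$

Let $e_j=r_j\mathbf 1_{G_j}$, where the $G_j\subset G$ are disjoint and have measure $r_j^{-2}$. For $k$ in block $j$, the point $p_k$ is a combination of $e_j$ and $e_{j+1}$ with coefficients in $[0,1]$. So (3.16) follows from (3.9).

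For $k>k_0$, choose sets $S_k$ of measure $2^{-k}$. In the affine case, also choose sets $T_k$ and $T_k'$, each of measure $m_k$. By (3.15) and $k_0\ge12$, all these sets can be placed disjointly in $[\frac12,1]$. Define

$$x^*=\begin{cases}a_*&\text{on }G,\\a_k&\text{on }T_k,\\a_k+n_ks_k&\text{on }T_k',\\c&\text{elsewhere,}\end{cases}\qquad\qquad g_k=n_ks_k(\mathbf 1_{T_k}-\mathbf 1_{T_k'}).$$

In the convex case, $T_k$ and $T_k'$ are empty and $g_k=0$. By (3.15) and $n_k\le2k$, we have $x^*\in L^2$ and $\|g_k\|^2\le4k\,2^{-k/2}$.

Let $V$ consist of all $v\in L^2$ of the form

$$v=\xi+\chi\mathbf 1_{G'}+\sum_{k>k_0}(\omega_k\mathbf 1_{S_k}+\zeta_kg_k),\qquad\xi\in\overline{\operatorname{span}}\{e_j\},\quad\zeta_k=\omega_k+\langle b_k,\xi\rangle,\tag{3.17}$$

with real $\chi$ and $\omega_k$, that satisfy $\langle Ax^*,v\rangle=0$. In the convex case, we also require $\zeta_k\ge0$ for all $k$.

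The summands have disjoint supports, so $\xi$ and each coefficient depend continuously on $v$. Thus $V$ is a closed subspace in the affine case, and a closed convex cone in the convex case. Put $C=x^*+V$. Then $x^*\in VI(C,A)$, and for $v\in V$,

$$F(v)=\int_GD(a_*,\xi)\,dt+\tfrac14D(c,\chi)+\sum_{k>k_0}\big(2^{-k}D(c,\omega_k)+\psi_k(\zeta_k)\big).\tag{3.18}$$

Here $\psi_k=0$ in the convex case. In the affine case,

$$\psi_k(\zeta)=m_k\big(D(a_k,n_ks_k\zeta)+D(a_k+n_ks_k,-n_ks_k\zeta)\big).$$

**Step 5.** We verify (3.7).

In the affine case, the tangent line to $D(a_k,\cdot)$ at $-s_k$ gives $D(a_k,n_ks_k\zeta)\ge-h_k(n_k\zeta+1)$. Hence

$$-\zeta_k\le2^k\psi_k(\zeta_k)+1/n_k.$$

This also holds in the convex case, where $\zeta_k\ge0$. For large $k$, we have $\sigma_k\le\nu$. By (3.12), (3.18) and $\sigma_k<1$, every $v\in V$ then satisfies

$$\langle p_{k-1}-p_k,v\rangle=\sigma_k\omega_k-\sigma_k\zeta_k\le2^kF(v)+\eta_k,\qquad\eta_k=\frac{\sigma_k^2}\nu+\frac{\sigma_k}{n_k}.$$

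Lemma 3.6 gives $\sum\eta_k<\infty$.

**Step 6.** We verify (3.6).

Let $q_k$ be the function (3.17) with

$$\xi=p_k,\qquad\omega_i=[\langle b_i,p_k\rangle]_-,\qquad\zeta_i=[\langle b_i,p_k\rangle]_+,$$

and with $\chi=\chi_k$ determined by $\langle Ax^*,q_k\rangle=0$. This is possible because $\varphi(c)\ne0$. Then $q_k\in V$ and $\omega_i,\zeta_i\in[0,1]$. Moreover, $\omega_i=0$ for $i\le k$.

By (3.9) and (3.14),

$$|\langle Ax^*,g_i\rangle|\le2^{-i}16^{-n_i},\qquad\psi_i(\zeta)\le2\cdot2^{-i}16^{-n_i}\zeta\quad(0\le\zeta\le1).$$

Both bounds are trivial in the convex case. Using (3.16), we obtain

$$\tfrac14|\varphi(c)\chi_k|\le2\cdot4^{-k}+|\varphi(c)|2^{-k}+E_k.$$

So $\chi_k=O(2^{-k})$ by Lemma 3.6(iv). Now (3.18) gives

$$F(q_k)\le2\cdot4^{-k}+\tfrac L8\chi_k^2+\big(\tfrac L2+2\big)E_k,$$

and therefore $\sum2^kF(q_k)<\infty$.

By Lemma 3.6(iii), the index $i$ contributes to $q_k$ only if $k<i+3n_i\le7i$. Hence

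$$\sum_k\|q_k-p_k\|\le\sum_k|\chi_k|+\sum_i7i\big(2^{-i/2}+\|g_i\|\big)<\infty.$$

Lemma 3.7 and Proposition 3.3 show that $(A,C)$ is of weak type. This proves both theorems. □

## 4. Examples

Weak and strong convergence coincide in finite dimensions, so we illustrate the results analytically.

**Example 4.1.** The function $\varphi(s)=s+\sin s$, used on the real line in [3, Example 4.1], satisfies (3.11). Its superposition operator is therefore of strong type on every closed convex set containing a solution.

The function $\varphi(s)=\max\{0,s\}$ of [3, Example 4.4] is convex. Taking $a=0$ and $s=-1$ in (2.5) gives $M_\varphi(\delta)=\infty$ for $\delta<\frac12$. So this operator is of weak type on some closed affine subspace.

**Example 4.2.** Let $\varphi$ be odd, differentiable, strictly increasing, and concave on $[0,\infty)$. Taking $a=s=\delta^{-1/2}$ in (2.5) gives $a\varphi(a)\le M_\varphi(\delta)a^2\varphi'(a)+3$. Hence, for small $\delta$,

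$$M_\varphi(\delta)\ge\frac{\varphi(1)}{2a\varphi'(a)},\qquad a=\delta^{-1/2}.\tag{4.1}$$

For $\arctan$ and $\tanh$, we have $\varphi'(a)\le a^{-2}$, so $I(M_\varphi)<\infty$. Both operators are of weak type on some closed affine subspace, although they are odd and strictly monotone. This is consistent with Bruck's theorem, since the subspace need not contain the origin.

**Example 4.3.** For $0<q\le1$, consider the bounded sigmoid

$$\varphi_q(s)=\int_0^s\frac{\exp(-\log^q(1+|r|))}{1+|r|}\,dr.$$

Put $B=\sup|\varphi_q|$ and $X=|a|+|s|$. The left side of (2.5) is at most $2BX$, so (2.5) holds for every $M$ when $X\ge4B/\delta$. For all $a$ and $s$,

$$|\varphi_q(a+s)-\varphi_q(a)|\ge|s|\varphi_q'(X),\qquad|\varphi_q(a)-\varphi_q(a-s)|\le\frac{(2+8B)|s|}{1+X}.$$

The second bound follows from boundedness if $|s|\ge(1+X)/4$. Otherwise, it follows from $1+|r|\ge(1+X)/2$ on the interval of integration. Therefore

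$$M_{\varphi_q}(\delta)\le(3+8B)\exp\big(\log^q(1+4B/\delta)\big).$$

Together with (4.1), this shows that $\log M_{\varphi_q}(\delta)$ is comparable to $\log^q(1/\delta)$ as $\delta\to0$. Thus statement (b) of Theorem 3.9 holds exactly when $q\le\frac12$.

For $\varphi=\operatorname{arsinh}$, the derivative is comparable to $1/(1+|r|)$. The same argument, with $\operatorname{arsinh}X$ in place of $B$, reduces (2.5) to $X=O(\delta^{-2})$ and gives $M_\varphi(\delta)=O(\log(2/\delta))$. Hence $I(M_\varphi)=\infty$.

TABLE 1. Is every solvable problem for $Ax=\varphi\circ x$ of strong type?

| $\varphi(s)$ | Closed affine $C$ | Closed convex $C$ |
|---|---|---|
| $s+\sin s$ | yes | yes |
| $\operatorname{arsinh}s$ | yes | no |
| $\varphi_q(s)$, $0<q\le1/2$ | yes | no |
| $\varphi_q(s)$, $1/2<q\le1$ | no | no |
| $\arctan s$, $\tanh s$, $\max\{0,s\}$ | no | no |

## 5. Conclusion

The condition $I(R)=\infty$ determines exactly which moduli of asymmetry guarantee strong convergence of convex gradient flows, and of the inertial Tseng algorithm for gradient operators. For superposition operators with unimodal $\varphi'$, it identifies those that never need a hybrid step under linear equality constraints. For general convex constraints and nonconstant $\varphi$, the answer is condition (3.11).

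The necessity in Theorem 3.9 is proved only for unimodal $\varphi'$. The affine subspaces that we construct have infinite codimension, so the counterexamples do not address problems with finitely many constraints, such as the moment problem studied in [18, 19]. Operators that are not gradients, and nontrivial fixed point constraints, are also not covered.
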